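\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1. #2.}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tv}{\operatorname{tv}}

\title{Stationary Unit Roots in Softplus INGARCH Models\\ of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Zhu (2026) found that an invertible softplus INGARCH(1,1) model has a
stationary solution exactly when its coefficient sum is below one, or equals
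one with a negative intercept. We prove that this condition is necessary and
sufficient at every order when the autoregressive coefficients of the ARMA
representation are nonnegative and aperiodic. For coefficients of arbitrary
sign, it remains necessary, except possibly at a multiple unit root, and we
give a deterministic condition under which a unit root is stationary. At such a
root, the tail index $\kappa$ is proportional to the mean lag. We obtain the
exact asymptotics of the $\alpha$- and $\beta$-mixing coefficients and of the
autocovariances, with constants that are explicit multiples of the tail
constant. Only bounds were known, even at order (1,1). In particular, the
observations have long memory if and only if $2<\kappa\le3$.
\end{abstract}

\section{Introduction}

Persistent count series often call for more than one lag. In the Poisson
integer-valued GARCH (INGARCH) model of order $(p,q)$, the observation $X_t$ is
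conditionally Poisson, and its mean $M_t$ is linear in $p$ past observations
and $q$ past means. \citet{weiss} pass this linear index through the softplus
function $s_c(x)=c\log(1+e^{x/c})$, where $c>0$ is fixed:
\begin{equation}\label{rec}
 M_t=s_c(\eta_t),\qquad
 \eta_t=\omega+\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{i=1}^q\beta_iM_{t-i}.
\end{equation}
All parameters may then take either sign. Put $r=\max(p,q)$, set the missing
coefficients to zero, and write
\[
 \phi_i=\alpha_i+\beta_i,\qquad \phi=\sum_{i=1}^r\phi_i,\qquad
 \Phi(z)=1-\sum_{i=1}^r\phi_iz^i .
\]
In the linear model, $\Phi$ is the autoregressive polynomial of the ARMA
representation of $(X_t)$. It has a unit root when $\phi=1$.

\citet{luzhu} classified the first-order model for a class of conditional laws
that includes the Poisson, negative binomial and gamma families. For $p=q=1$
and $|\beta_1|<1$, they proved that
\begin{equation}\label{class}
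 \text{a stationary solution exists}\quad\Longleftrightarrow\quad
 \phi<1\quad\text{or}\quad(\phi=1,\ \omega<0).
\end{equation}
At the stationary unit root they obtained a power-law tail with an explicit
index $\kappa$, and a $\beta$-mixing rate $o(j^{-s})$ for every $s<\kappa$.
They also established long memory when $2<\kappa\le3$ and $\beta_1\ge0$. Does
the classification hold with more lags, and what are the exact rates at which
dependence decays?

The first question needs a different method. The tail asymptotics and the
exclusion of $\omega\ge0$ in \citet{luzhu} come from the theory of
one-dimensional Markov chains with asymptotically zero drift \citep{dkw}. With
two or more lags, $(M_t)$ is no longer Markov. Moreover, when coefficients are
negative, the index $\eta_t$ can be very negative at a large state, so the link
is not a small perturbation of the identity far from the origin. The second
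question requires control of the constants, which drift conditions alone do not
give.

We answer both questions under the same assumption on the conditional family.
Suppose that $\sum|\beta_i|<1$. We show that \eqref{class} holds at every order
if the $\phi_i$ are nonnegative and $\gcd\{i:\phi_i>0\}=1$. The individual
$\alpha_i$ and $\beta_i$ may be negative. For arbitrary signs of the $\phi_i$,
the condition in \eqref{class} is necessary whenever $1$ is not a multiple zero
of $\Phi$. Conversely, a unit root with $\omega<0$ is stationary under a
deterministic stability condition, which is automatic at order $(1,1)$. There,
\[
 \Pr(X_0>y)\sim C_*y^{-\kappa},\qquad
 \beta_X^{\rm mix}(j)\sim2\alpha_X^{\rm mix}(j)\sim
 \frac{2C_*}{\Gamma(\kappa+1)}(bj)^{-\kappa},
\]
with explicit $\kappa$ and $b$. When $\kappa>2$, the autocovariance at lag $j$
is asymptotic to an explicit positive multiple of $C_*j^{2-\kappa}$. The proofs
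reduce the state to a scalar level and a remainder that has moments of all
orders.

Section~\ref{sec:main} states the results and compares them with work on
related models. Section~\ref{sec:conc} concludes and lists the cases left open.
All proofs are in the appendix.

\section{Softplus affine$(p,q)$ processes}\label{sec:main}

\subsection{The setting}

Let $(G_m)_{m\ge0}$ be the convolution semigroup of an infinitely divisible law
$G_1$ on $[0,\infty)$ with mean one, and let $\F_t=\sigma(M_s,X_s:s\le t)$. The
softplus affine$(p,q)$ model consists of recursion~\eqref{rec} and
\begin{equation}\label{obs}
 X_t\mid\F_{t-1}\sim G_{M_t}.
\end{equation}
A stationary solution is a strictly stationary sequence
$((X_t,M_t))_{t\in\mathbb Z}$ that satisfies \eqref{rec} and \eqref{obs}. After
removing unused lags, we may assume $(\alpha_r,\beta_r)\ne(0,0)$. Our
assumption on the conditional family is that of \citet{luzhu}.

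\begin{assumption}\label{A1}
(i) All moments of $G_1$ are finite, and its variance $\sigma^2$ is positive.
(ii) Either (a) $G_1(\{0\})>0$, or (b) the laws $G_m$, $m>0$, have densities
that are strictly positive and jointly continuous in $(m,x)\in(0,\infty)^2$.
\end{assumption}

The innovation $U_t=X_t-M_t$ has conditional mean zero and conditional variance
$\sigma^2M_t$. Case~(a) contains the Poisson family and the negative binomial
family with fixed probability parameter. Case~(b) contains the gamma and
inverse Gaussian families.

Write $x^\pm=\max(\pm x,0)$. At high levels the intercept and the innovations
are relatively small, and $s_c(x)$ is close to $x^+$. This leads to the
deterministic recursion
\begin{equation}\label{skel}
 m_t=\Bigl(\sum_{i=1}^r\phi_im_{t-i}\Bigr)^+,\qquad t\ge0 .
\end{equation}
We call a solution of \eqref{skel} with nonnegative initial values an
\emph{orbit}.

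\subsection{Below the unit root}

The first result adapts the deterministic Lyapunov method of \citet{chantong}.
It is the routine part of the classification.

\begin{theorem}\label{T1}
Suppose Assumption~\ref{A1} holds and every orbit tends to zero, as happens
when $\sum\phi_i^+<1$. Then a stationary solution exists for every $\omega$.
All moments of $M_t$ and $X_t$ are finite under any stationary solution.
\end{theorem}

The other results use an invertibility condition, which is $|\beta_1|<1$ at
order $(1,1)$.

\begin{assumption}\label{A2}
$\sum_{i=1}^r|\beta_i|<1$.
\end{assumption}

\subsection{At and above the unit root}

When $\phi=1$, we write
\[
 \psi(z)=\frac{\Phi(z)}{1-z}=\sum_{k=0}^{r-1}\psi_kz^k,\quad
 \psi_k=\sum_{i>k}\phi_i,\qquad
 D=\psi(1)=\sum_{i=1}^ri\phi_i,\qquad \alpha=\sum_{i=1}^r\alpha_i .
\]
We call $D$ the mean lag. Assumption~\ref{A2} gives $\alpha=1-\sum\beta_i>0$.

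\begin{assumption}\label{A3}
(i) $\phi=1$, and $\psi$ has no zero in $|z|\le1$. (ii) Every orbit is bounded.
\end{assumption}

Part~(i) implies $D>0$. For $r=1$, Assumption~\ref{A3} says only that $\phi=1$.
At higher orders it can be checked as follows.

\begin{lemma}\label{L1}
Let $\phi=1$. Assumption~\ref{A3} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\phi_i\ge0$ for all $i$, and $\gcd\{i:\phi_i>0\}=1$;
\item[(ii)] $\operatorname{Re}\psi(z)>0$ for $|z|=1$. This includes
$\sum_{k\ge1}|\psi_k|<1$.
\end{enumerate}
\end{lemma}

Let $\alpha_X^{\rm mix}(j)$ be the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$
over $A\in\sigma(X_i:i\le0)$ and $A'\in\sigma(X_i:i\ge j)$. Let
$\beta_X^{\rm mix}(j)$ be the expected total variation distance between the law
of $(X_i)_{i\ge j}$ given $(X_i)_{i\le0}$ and its unconditional law. Total
variation is normalized to be at most one, so that
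$2\alpha_X^{\rm mix}\le\beta_X^{\rm mix}$ \citep{bradley}.

\begin{theorem}\label{T2}
Suppose Assumptions~\ref{A1}--\ref{A3} hold and $\omega<0$. Put
\[
 \kappa=-\frac{2\omega D}{\alpha^2\sigma^2},\qquad
 b=\frac{\alpha^2\sigma^2}{2D^2}.
\]
There is exactly one stationary solution in law. For some $C_*\in(0,\infty)$,
it has the following properties.
\begin{enumerate}
\item[(a)] $\Pr(M_0>y)\sim\Pr(X_0>y)\sim C_*y^{-\kappa}$ as $y\to\infty$. In
particular, $M_0$ and $X_0$ have a finite moment of order $s>0$ exactly when
$s<\kappa$.
\item[(b)] As $j\to\infty$,
\[
 \alpha_X^{\rm mix}(j)\sim\frac{C_*}{\Gamma(\kappa+1)}(bj)^{-\kappa},\qquad
 \beta_X^{\rm mix}(j)\sim\frac{2C_*}{\Gamma(\kappa+1)}(bj)^{-\kappa}.
\]
\end{enumerate}
\end{theorem}

For $r=1$ we have $D=1$, and Theorem~\ref{T2} implies part~1 of Theorem~3 in
\citet{luzhu}. Their theorem gives $\beta_X^{\rm mix}(j)=o(j^{-s})$ for
$s<\kappa$, and its proof gives a lower bound of order $j^{-\kappa}$. Part~(b)
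closes this gap and identifies the constant in terms of $C_*$. An expression
for $C_*$ as a stationary expectation is given in \eqref{Cstar}.

The autocovariances involve the same constant.

\begin{theorem}\label{T3}
Under the assumptions of Theorem~\ref{T2}, suppose $\kappa>2$. Then, as
$j\to\infty$,
\[
 \Cov(X_0,X_j)\sim
 \frac{C_*\kappa^2}{(\kappa-1)(\kappa-2)\Gamma(\kappa+1)}\,(bj)^{2-\kappa}.
\]
Hence the autocorrelations are absolutely summable if $\kappa>3$, and they sum
to $+\infty$ (long memory) if $2<\kappa\le3$.
\end{theorem}

At order $(1,1)$, Theorem~4 of \citet{luzhu} proves summability for $\kappa>3$
and a lower bound of order $j^{2-\kappa}$ for $2<\kappa\le3$. The lower bound
rests on association and needs $\beta_1\ge0$. Theorem~\ref{T3} removes this
restriction and gives the exact decay for every $\kappa>2$.

The factor $D$ can change the regime. For Poisson observations with
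$\omega=-0.1875$ and $\alpha_1=\beta_1=0.5$, we have $\kappa=1.5$ and infinite
variance. Taking $\beta_1=0.4$ and $\beta_{12}=0.1$ instead gives $D=2.1$ and
$\kappa=3.15$, so the variance is finite and the autocorrelations are summable.

Our nonexistence result does not use Assumption~\ref{A3} and allows all signs.

\begin{theorem}\label{T4}
Suppose Assumptions~\ref{A1} and \ref{A2} hold. There is no stationary solution
in any of the following cases:
\begin{enumerate}
\item[(a)] $\Phi$ has a zero in $(0,1)$, as it does whenever $\phi>1$;
\item[(b)] $1$ is a simple zero of $\Phi$, and $\omega\ge0$;
\item[(c)] $1$ is a simple zero of $\Phi$, and $\Phi$ has a zero in $|z|<1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{T1}, \ref{T2} and \ref{T4}, with Lemma~\ref{L1}, give the
following classifications under Assumptions~\ref{A1} and \ref{A2}.
\begin{enumerate}
\item The equivalence \eqref{class} holds if $r=1$. It holds for every $r$ if
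all $\phi_i\ge0$ and $\gcd\{i:\phi_i>0\}=1$.
\item It also holds, with no condition on the greatest common divisor $d$, if
all $\alpha_i,\beta_i\ge0$. Only existence at $\phi=1$, $\omega<0$ needs an
argument. All lags in use are then multiples of $d$. Divide them by $d$, and
interlace $d$ independent stationary solutions of the reduced model.
\item If $r=2$, $\phi=1$ and $\phi_2\ne\pm1$, a stationary solution exists if
and only if $\omega<0$ and $|\phi_2|<1$. Here $\psi(z)=1+\phi_2z$.
\end{enumerate}

\subsection{Connections with related models}

\paragraph{Finite-order count autoregressions.}
The sufficient condition of \citet{weiss} requires the positive parts of the
coefficients to sum to less than one, and so excludes a unit root.
\citet{cmm2,cmm3} study Poisson autoregressions with the link $x^+$, a positive
intercept and no lagged means. At arbitrary order, they prove geometric
ergodicity when $\sum\phi_i^+<1$, and transience when nonnegative coefficients
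sum to more than one. Their finer results for signed coefficients concern two
or three lags. Theorem~\ref{T4}(a) treats every order and sign pattern in the
softplus model.

\paragraph{Dynamic Tobit models.}
Recursion~\eqref{skel} is also the deterministic part of the censored
autoregression. \citet{dmw} derive geometric ergodicity for such models when
all orbits tend to zero. \citet{bd} obtain a functional limit theorem near a
unit root, with an intercept that shrinks to zero. They impose a joint spectral
radius condition, for which $\sum_{k\ge1}|\psi_k|<1$ suffices. They also report
explosive trajectories in an example where all zeros of $\psi$ lie outside the
unit circle. This is why Assumption~\ref{A3} has a second part. Their noise
variance is constant, whereas the power laws above come from a variance that
grows with the level.

\paragraph{Chains and diffusions with small drift.}
At high levels, the model resembles the diffusion with generator
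\begin{equation}\label{gen}
 \cA f(z)=b\,\{zf''(z)-\kappa f'(z)\},
\end{equation}
a squared Bessel process of negative dimension. From $z$, it reaches zero at a
time distributed as $z/(b\zeta)$, where $\zeta$ is gamma with shape $\kappa+1$
\citep{gjy}. This explains the gamma functions above. For a Brownian particle
in a logarithmic potential, \citet{dechant} derive power-law correlations from
a Bessel approximation. The stationary tail theorems of \citet{dkw} concern
scalar chains. Our proofs use \eqref{gen} only to choose test functions, and do
not rely on these results.

\section{Conclusion}\label{sec:conc}

A negative intercept stabilizes a unit root in softplus models of every order,
provided that the deterministic recursion is stable in the sense of
Assumption~\ref{A3}. The lag structure enters the tail index only through
$\alpha$ and $D$. A single constant then governs the tail, both mixing
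coefficients and the autocovariances.

For signed $\phi_i$ the classification remains incomplete. When $\Phi$ has no
zero in $(0,1)$, we have not treated a multiple unit root, or the case $\phi<1$
with an orbit that does not vanish. At a simple unit root with $\omega<0$,
Theorem~\ref{T4}(c) shows that Assumption~\ref{A3}(i) is necessary except
possibly for further zeros on the unit circle. We do not know whether
Assumption~\ref{A3}(ii) is necessary. Inference at higher orders is not
considered here.

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Common tools}

The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They
do not depend on time or on the initial state. We write $|\cdot|$ for the
maximum norm, $\one$ for the vector of ones and $B$ for the backshift operator.
The state
\[
 Y_t=(X_{t-1},\dots,X_{t-r},M_{t-1},\dots,M_{t-r})
\]
is $\F_{t-1}$-measurable and forms a Feller chain on $[0,\infty)^{2r}$. Let $P$
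be its kernel and $\E_y$ the expectation given $Y_0=y$. Stationary solutions
correspond to invariant laws of $P$. We have $M_t\le C(1+|Y_t|)$ and
\[
 R_t:=M_t-\eta_t=s_c(-\eta_t)>0 .
\]

By Lemma~1 of \citet{luzhu}, $G_m$ has unbounded support for $m>0$, and
\begin{equation}\label{mom}
 \E(|U_t|^k\mid\F_{t-1})\le C_k(1+M_t)^{k/2},\qquad k>0 .
\end{equation}
Thus all moments of $Y_n$ are finite given $Y_0$. For a fixed $\epsilon>0$, put
\begin{equation}\label{xi}
 \xi_t=\bigl(|U_t|-\epsilon(1+M_t)^{2/3}\bigr)^+ .
\end{equation}
Since $\xi_t^k\le\epsilon^{-3k}|U_t|^{4k}(1+M_t)^{-2k}$, bound \eqref{mom}
gives $\E(\xi_t^k\mid\F_{t-1})\le C_{k,\epsilon}$ for every $k>0$.

\begin{lemma}\label{Lstat}
\begin{enumerate}
\item[(i)] Let $PV\le V-f+C$ for finite functions $V,f\ge0$. Every invariant
law $\pi$ satisfies $\pi f\le C$. If $f$ has bounded sublevel sets, an
invariant law exists.
\item[(ii)] Let $(W_t)$ be stationary, finite and nonnegative, with
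$W_{t+1}\le\rho W_t+W_t'$. If the $W_t'\ge0$ have uniformly bounded moments of
each order, then all moments of $W_0$ are finite.
\item[(iii)] Let $(W_t)$ be stationary, with $W_t$ measurable for $\F_{t-1}$
and $\E W_0^-<\infty$. Suppose that its drift $\E(W_1\mid\F_{-1})-W_0$ is
integrable, and is positive on an event $\{W_0>K\}$ of positive probability.
Then the drift has positive mean.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $n^{-1}\sum_{j<n}P^jf\le V/n+C$. Hence
$\pi(f\wedge N)\le\pi((V/n+C)\wedge N)$. Let $n\to\infty$ and then
$N\to\infty$. With bounded sublevel sets, the same inequality makes the
Ces\`aro laws tight, and their limits are invariant by the Feller property.

(ii) Since $\rho^nW_{-n}\to0$ in probability,
$W_0\le\sum_{j\ge0}\rho^jW'_{-1-j}$. Apply Minkowski's inequality.

(iii) We may take $K=0$. The drift of $W^-$ has mean zero. The drift of $W^+$
is nonnegative on $\{W_0\le0\}$, and on $\{W_0>0\}$ it is at least the drift of
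$W$. Its mean is therefore positive.
\end{proof}

Each zero of $\Phi$ gives a scalar recursion. At the unit root, this is the
decomposition of \citet{bn}.

\begin{lemma}\label{Lroot}
Let $\lambda\ne0$ be a complex number with $\Phi(1/\lambda)=0$. Define the
linear form
\[
 \ell_\lambda(Y_t)=\sum_{k=1}^r\sum_{i=k}^r\lambda^{k-1-i}
 (\alpha_iX_{t-k}+\beta_iM_{t-k}),
\]
and put $a_\lambda=\sum\alpha_i\lambda^{-i}=1-\sum\beta_i\lambda^{-i}$. Then
\begin{equation}\label{root}
 \ell_\lambda(Y_{t+1})=\lambda\ell_\lambda(Y_t)+\omega+R_t+a_\lambda U_t .
\end{equation}
\end{lemma}

\begin{proof}
In $\ell_\lambda(Y_{t+1})$, the terms with $k=1$ sum to $M_t+a_\lambda U_t$.
The others sum to $\lambda\ell_\lambda(Y_t)-(\eta_t-\omega)$.
\end{proof}

When $\phi=1$ and $D>0$, put $\ell=\ell_1/D$, and call $Z_t=\ell(Y_t)$ the
\emph{level}. Then $\ell(\one)=1$ and
\begin{equation}\label{Z}
 Z_{t+1}=Z_t+(\omega+R_t+\alpha U_t)/D .
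\end{equation}

For $y=(x_1,\dots,x_r,m_1,\dots,m_r)$, let $Ty$ be obtained by shifting both
halves of $y$ and inserting $(\sum_i(\alpha_ix_i+\beta_im_i))^+$ at the front
of each. Let $T_0$ be the linear map defined without the positive part. The map
$T$ is Lipschitz and positively homogeneous. After $r$ steps, the entries it
inserts follow \eqref{skel}. Since $0\le s_c(x)-x^+\le c\log2$, we have
$|Y_{t+1}-TY_t|\le C(1+|U_t|)$.

\begin{lemma}\label{Lskel}
If every orbit tends to zero, put $d(y)=|y|$. Under Assumption~\ref{A3}, put
$d(y)=|y-\ell(y)\one|$. In either case there are a Lipschitz function $g$ with
$d\le g\le Cd$ and a constant $\theta\in(0,1)$ such that
\begin{equation}\label{g}
 g(Y_{t+1})\le\theta g(Y_t)+C(1+|U_t|).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{dT}
 d(T^ny)\le C\rho^nd(y),\qquad y\in[0,\infty)^{2r}.
\end{equation}
Indeed, take $\theta\in(\rho,1)$ and $N$ with $C\rho^N\le\theta^N$. Then
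$g=\sum_{n<N}\theta^{-n}d\circ T^n$ is Lipschitz and satisfies
$g\circ T\le\theta g$, which gives \eqref{g}.

Suppose Assumption~\ref{A3} holds. Every solution of $\Phi(B)m_t=0$ converges
geometrically to a constant. Since $T_0\one=\one$ and $\ell\circ T_0=\ell$, it
follows that $|T_0^ny-\ell(y)\one|\le C\rho^nd(y)$. Let
$\mathcal K=\{y:d(y)<\delta\ell(y)\}$. For small $\delta>0$ and
$y\in\mathcal K$, all entries of $T_0^ny$ are positive for every $n$. Hence
$T^ny=T_0^ny$, and \eqref{dT} holds on $\mathcal K$.

Along any orbit, $\psi(B)m_t$ has increments $\Phi(B)m_t\ge0$ and is bounded,
so it converges. Since $\psi$ has no zero in $|z|\le1$, $m_t$ converges too.
Thus $T^ny$ tends to a nonnegative multiple of $\one$. For each $y$ with
$|y|=1$, there is therefore $n\ge1$ with $|T^ny|<1/2$ or $T^ny\in\mathcal K$.
Both conditions are open, so compactness bounds $n$ uniformly.

By homogeneity, $|T^ny|\le C\rho^n|y|$ up to and including the first entrance
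into $\mathcal K$, if there is one. Using \eqref{dT} on $\mathcal K$ after that
time gives $d(T^ny)\le C\rho^n|y|$ for all $n$. Since $y$ has nonnegative
entries, $|y|\le\ell(y)+d(y)$, and outside $\mathcal K$ this is at most
$(1+1/\delta)d(y)$. So \eqref{dT} holds there as well.

If all orbits tend to zero, the compactness argument applies with
$\mathcal K=\varnothing$.
\end{proof}

\subsection{Proofs of Theorem~\ref{T1} and Lemma~\ref{L1}}

\begin{proof}[Proof of Theorem~\ref{T1}]
If $\sum\phi_i^+<1$, orbits vanish because
$m_t\le(\sum\phi_i^+)\max_{i\le r}m_{t-i}$. In general, \eqref{xi} gives
$|U_t|\le C\epsilon(1+g(Y_t))+\xi_t$. For small $\epsilon$, \eqref{g} becomes
$g(Y_{t+1})\le\rho g(Y_t)+C(1+\xi_t)$. Existence follows from
Lemma~\ref{Lstat}(i), and the moments from Lemma~\ref{Lstat}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
(i) For $|z|\le1$, the equation $\sum\phi_iz^i=1$ forces $z^i=1$ whenever
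$\phi_i>0$, and hence $z=1$. This zero is simple since $D>0$. An orbit never
exceeds its largest initial value.

(ii) The argument is that of Popov's criterion in control theory. By the
minimum principle, $\operatorname{Re}\psi\ge\delta>0$ on $|z|\le1$, so $\psi$
has no zero there. For an orbit, put $\Delta_t=m_t-m_{t-1}$. The quantity
$\psi(B)\Delta_t=\Phi(B)m_t$ is nonnegative. It is positive only if $m_t=0$,
and then $\Delta_t\le0$. Parseval's identity gives
\[
 0\ge\sum_{t=0}^n\Delta_t\,\psi(B)\Delta_t\ge\delta\sum_{t=0}^n\Delta_t^2-K,
\]
where $K$ accounts for the initial values and does not depend on $n$. Hence
$\Delta_t\to0$ and $\psi(B)m_t=Dm_t+o(1)$. This sequence increases only at
times when $m_t=0$, and its value at those times is $o(1)$. It is therefore
bounded above, and so is $m_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

The assumptions of Theorem~\ref{T2} are in force in this subsection and the
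next. Note that $\omega/D=-\kappa b$. Define the following functions of $Y_t$:
\[
 S_t=1+Z_t^+,\qquad H_t=1+\bigl(g(Y_t)-S_t^{2/3}\bigr)^+ .
\]
Since $Y_t$ has nonnegative entries,
\begin{equation}\label{near}
 Z_t^-\le|Y_t-Z_t\one|\le g(Y_t)\le S_t^{2/3}+H_t,\qquad
 |Y_t|\le S_t+g(Y_t).
\end{equation}
The next lemma shows that $H_t$ follows a contraction whose noise has bounded
moments, however high the level is.

\begin{lemma}\label{LH}
There is $\theta_1\in(0,1)$ such that, for every $k\ge1$,
\begin{equation}\label{Hk}
 \E(H_{t+1}^k\mid\F_{t-1})\le\theta_1H_t^k+C_k .
\end{equation}
All moments of $H_0$ are finite under any stationary solution. Moreover,
\begin{equation}\label{MR}
 |M_t-Z_t|\le C(S_t^{2/3}+H_t),\qquad R_t\le C\min(H_t,H_t^2/S_t).
\end{equation}
\end{lemma}

\begin{proof}
Write $g_t=g(Y_t)$ and $\theta_1=(1+\theta)/2$. Since $R_t>0$, \eqref{Z} gives
$Z_{t+1}\ge Z_t-C(1+|U_t|)$. The map $z\mapsto(1+z^+)^{2/3}$ is nondecreasing
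and Lipschitz. With \eqref{g}, this yields
\begin{align*}
 g_{t+1}-S_{t+1}^{2/3}&\le\theta g_t-S_t^{2/3}+C(1+|U_t|)\\
 &=\theta_1(g_t-S_t^{2/3})-(1-\theta_1)(g_t+S_t^{2/3})+C(1+|U_t|).
\end{align*}
By \eqref{near}, $(1+M_t)^{2/3}\le C(g_t+S_t^{2/3})$. For small $\epsilon$ in
\eqref{xi}, the middle term thus absorbs $C(|U_t|-\xi_t)$, and
$H_{t+1}\le\theta_1H_t+C(1+\xi_t)$. Convexity of $x^k$ gives \eqref{Hk}, and
Lemma~\ref{Lstat}(ii) gives the stationary moments.

The index $\eta_t-\omega$ is a linear form in $Y_t$ that equals one at $\one$.
Hence $|\eta_t-Z_t|\le C(S_t^{2/3}+H_t)$ by \eqref{near}, and
$\eta_t\ge S_t/2-C_1H_t$ for some $C_1$. If $S_t\ge4C_1H_t$, then
$R_t\le ce^{-S_t/(4c)}\le C/S_t$. Otherwise $R_t\le CH_t\le4CC_1H_t^2/S_t$.
This proves the second bound in \eqref{MR}. The first follows from
$M_t=\eta_t+R_t$.
\end{proof}

For $\chi\ge1$ and $f\in C^3(\R)$, define
\[
 \|f\|_\chi=\max_{0\le j\le3}\sup_z\frac{|f^{(j)}(z)|}{(1+z^+)^{\chi-j}},
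 \qquad \cD f=\E(f(Z_1)\mid Y_0)-f(Z_0).
\]

\begin{lemma}\label{Ltaylor}
With $\cA$ as in \eqref{gen},
\begin{equation}\label{taylor}
 |\cD f-\cA f(Z_0)|\le C_\chi\|f\|_\chi S_0^{\chi-4/3}H_0^{\chi+3}.
\end{equation}
In particular, $|\cD f|\le C_\chi\|f\|_\chi S_0^{\chi-1}H_0^{\chi+3}$.
\end{lemma}

\begin{proof}
Take $\|f\|_\chi=1$, put $\Delta=Z_1-Z_0$, and drop the subscript zero. By
\eqref{mom}, \eqref{Z} and \eqref{MR},
\[
 \E_y\Delta=-\kappa b+O(H^2/S),\qquad
 \E_y\Delta^2=2bZ+O(S^{2/3}H^2),\qquad
 \E_y|\Delta|^j\le C_jS^{j/2}H^j .
\]
Consider $f(Z+\Delta)-f(Z)-f'(Z)\Delta-f''(Z)\Delta^2/2$. If $|\Delta|\le S/2$,
Taylor's formula bounds it by $CS^{\chi-3}|\Delta|^3$. If $|\Delta|>S/2$, each
of its four terms is at most $CS^\chi(|\Delta|/S)^{\chi+3}$ in absolute value.
Its expectation is therefore $O(S^{\chi-3/2}H^{\chi+3})$. Substituting the
first two moments of $\Delta$ gives \eqref{taylor}. The last assertion follows
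because $|Z|\le CSH$.
\end{proof}

Fix a smooth $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals
one on $[2,\infty)$. Put $f_\chi(z)=\vartheta(z)(z^+)^\chi$. In \eqref{taylor},
distinguish whether $H_0^{\kappa+4}\le S_0^{1/12}$ or not. This gives
$k_0\ge\kappa+5$ such that, for each $\chi\in[1,\kappa+1]$,
\begin{equation}\label{power}
 \cD f_\chi=b\chi(\chi-1-\kappa)S_0^{\chi-1}+O(S_0^{\chi-5/4}+H_0^{k_0}).
\end{equation}
For $1<\chi<\kappa+1$ and $k>k_0$, let $V(Y_t)=f_\chi(Z_t)+H_t^k$, which is
comparable to $S_t^\chi+H_t^k$. By \eqref{near}, $|y|^\chi\le CV(y)$. By
\eqref{Hk} and \eqref{power}, there is $\delta>0$ such that
\begin{equation}\label{drift}
 PV\le V-\delta V^{1-1/\chi}+C,\qquad\text{and hence}\qquad
 \E_yV(Y_n)\le V(y)+Cn .
\end{equation}

Let $\mathsf K_n(y)$ be the law of $(X_t)_{t\ge n}$ given $Y_0=y$. We need the
following coupling bound. Its exponent $\chi$ may exceed $\kappa$.

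\begin{lemma}\label{Lcouple}
For $1<\chi<\kappa+1$ and $k>k_0$,
\[
 \|\mathsf K_n(y)-\mathsf K_n(y')\|_{\rm TV}\le Cn^{-\chi}\{V(y)+V(y')\}.
\]
\end{lemma}

\begin{proof}
We construct two copies $(Y_t)$ and $(Y_t')$ of the chain whose observations
eventually agree. Write $\bar V_t=V(Y_t)+V(Y_t')$. By Assumption~\ref{A2} and
the Lipschitz property of $s_c$, two paths that receive the same observations
at times $0,\dots,t-1$ satisfy
\begin{equation}\label{forget}
 |M_t-M_t'|\le|\eta_t-\eta_t'|\le C\rho^t|Y_0-Y_0'|.
\end{equation}

\step{1}{Return to a compact set}
Run the copies independently until the first time $\tau_R$ at which both lie in
the compact set $\cC=\{V\le v\}$. For large $v$, \eqref{drift} shows that
$\bar V_t$ has drift at most $-(\delta/2)\bar V_t^{1-1/\chi}$ before $\tau_R$.
We use the device of \citet{aim}. For $a\ge0$, the function
$x\mapsto(x^{1/\chi}+a)^\chi$ is increasing and concave. Also,
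$(x-\delta x^{1-1/\chi}/2)^{1/\chi}\le x^{1/\chi}-\delta/(2\chi)$. By Jensen's
inequality, $(\bar V_t^{1/\chi}+\delta t/(2\chi))^\chi$, stopped at $\tau_R$,
is a supermartingale. Hence $\E\tau_R^\chi\le C\bar V_0$.

\step{2}{One attempt}
From $\cC\times\cC$, we construct a coupling with a failure time
$\tau_F\le\infty$ such that, uniformly in the initial pair,
\begin{equation}\label{attempt}
 \Pr(\tau_F=\infty)\ge\delta_0>0,\qquad \Pr(\tau_F=t)\le C\rho^t .
\end{equation}
On $\{\tau_F=\infty\}$, the observations will agree from a fixed time $N$
onward.

\emph{Case (a).} We use the observation coupling of \citet[Lemma~5]{luzhu}; see
also \citet{neumann}. The observation with the larger mean is the other
observation plus an independent variable with law $G_{|M_t-M_t'|}$. The two
agree with probability $p_0^{|M_t-M_t'|}$, where $p_0=G_1(\{0\})$. Let
$\tau_F-1$ be the first time they differ. Then \eqref{forget} gives
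\eqref{attempt}.

\emph{Case (b).} We use controllability, as in \citet[Chapter~7]{mt}. Define
$J_t\in\R^r$ by
$J_t^{(j)}=\sum_{i=j}^r(\alpha_iX_{t+j-1-i}+\beta_iM_{t+j-1-i})$, and put
$J_t^{(r+1)}=0$. Then
\[
 \eta_t=\omega+J_t^{(1)},\qquad
 J_{t+1}^{(j)}=J_t^{(j+1)}+\alpha_jX_t+\beta_js_c(\omega+J_t^{(1)}).
\]
So the law of the future observations depends on $Y_t$ only through $J_t$.

Suppose that $X_t=x>0$ for all $t\ge0$. By \eqref{forget}, $\eta_t$ converges,
uniformly over $Y_0\in\cC$, to the unique solution $\eta(x)$ of
$\eta=\omega+\alpha x+(\sum\beta_i)s_c(\eta)$. Thus $J_t$ converges uniformly
to a fixed point $J(x)$. Since $\alpha\ne0$, the slope $\nu=s_c'(\eta(x))>0$
takes infinitely many values as $x$ varies.

At the fixed point, the derivative of $J_{t+1}$ in $X_t$ is
$\mathbf a=(\alpha_1,\dots,\alpha_r)^\top$. Its derivative in $J_t$ is the
matrix $A$ with first column $\nu(\beta_1,\dots,\beta_r)^\top$, ones on the
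superdiagonal and zeros elsewhere. The vectors
$\mathbf a,A\mathbf a,\dots,A^{r-1}\mathbf a$ span $\R^r$ unless a left
eigenvector of $A$ annihilates $\mathbf a$ \citep{hautus}. Such a vector is
proportional to $(\lambda^{r-1},\dots,\lambda,1)$, where
\[
 \sum_j\alpha_j\lambda^{r-j}=0,\qquad
 \lambda^r=\nu\sum_j\beta_j\lambda^{r-j}.
\]
The first equation has finitely many roots. The value $\lambda=0$ would force
$\alpha_r=\beta_r=0$, and each nonzero root excludes at most one $\nu$. We can
therefore fix $x$ so that the vectors span.

The map $(J_0,X_0,\dots,X_{r-1})\mapsto(J_0,J_r)$ is then a local
diffeomorphism at $(J(x),x,\dots,x)$. The conditional density of
$(X_0,\dots,X_{r-1})$ is positive and jointly continuous. Hence there is a
neighborhood $O$ of $J(x)$ such that, for $J_0\in O$, the law of $J_r$
dominates a fixed positive multiple of Lebesgue measure on $O$.

Choose $N_0$ so that $J_{N_0}\in O$ for all $Y_0\in\cC$ whenever
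$X_0,\dots,X_{N_0-1}$ lie in a small interval around $x$. The probability of
this event is bounded below, since on it the means stay in a compact subset of
$(0,\infty)$. With $N=N_0+r$, the first $N$ steps can thus be coupled so that
$J_N=J_N'$ with probability at least $\delta_0$. On that event, give both copies
the same observations thereafter and set $\tau_F=\infty$. Otherwise set
$\tau_F=N$.

\step{3}{Repeated attempts}
Alternate Steps 1 and 2, returning to Step~1 after each failure. Each copy
keeps the law of the chain. Choose $a>1$ with $a\chi<\kappa+1$. Applying
\eqref{drift} with $(a\chi,ak)$ gives $\E\bar V_t^a\le C(1+t)$ from
$\cC\times\cC$. By Step~1, H\"older's inequality and \eqref{attempt}, an
attempt and the subsequent return satisfy
\[
 \E[(\tau_F+\tau_R)^\chi;\tau_F<\infty]
 \le C\sum_t\E[t^\chi+\bar V_t;\tau_F=t]\le C .
\]
Count the duration of the $i$th failed attempt and its return as zero if there
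is no $i$th failure. Its $\chi$th moment is at most $C(1-\delta_0)^{i-1}$. By
Minkowski's inequality, the time $\tau$ from which the observations agree
satisfies $\E\tau^\chi\le C\bar V_0$. Markov's inequality completes the proof.
\end{proof}

The exact constants come from two solutions of the backward equation for $\cA$.
Let $\zeta$ have density $s^\kappa e^{-s}/\Gamma(\kappa+1)$ on $(0,\infty)$.
For $t>0$ and $x\in\R$, put
\[
 u(t,x)=\Pr(b\zeta t<x),\qquad w(t,x)=\kappa\,\E(x/\zeta-bt)^+ .
\]
Both vanish for $x\le0$. For $x>0$,
\begin{equation}\label{uw}
 u=\int_0^{x/(bt)}\frac{s^\kappa e^{-s}}{\Gamma(\kappa+1)}\,ds,\qquad
 \partial_xw=\int_0^{x/(bt)}\frac{s^{\kappa-1}e^{-s}}{\Gamma(\kappa)}\,ds,
 \qquad \partial_tw=-\kappa bu .
\end{equation}
Differentiation and one integration by parts give $\partial_tu=\cA u$ and
$\partial_tw=\cA w$. Also $w(0+,x)=x^+$. Using Fubini's theorem and
$\E\zeta^{-\kappa}=\E\zeta^{1-\kappa}=1/\Gamma(\kappa+1)$, we obtain
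\begin{align}
 \int_0^\infty u(t,x)\,\kappa x^{-\kappa-1}dx
 &=\frac{(bt)^{-\kappa}}{\Gamma(\kappa+1)},\label{intu}\\
 \int_0^\infty xw(1,x)\,\kappa x^{-\kappa-1}dx
 &=\frac{\kappa^2b^{2-\kappa}}{(\kappa-1)(\kappa-2)\Gamma(\kappa+1)}
 \qquad(\kappa>2).\label{intw}
\end{align}

\begin{lemma}\label{Lscale}
Let $v\in\{u,w\}$, $\delta\in(0,1)$ and $\gamma=\min(\kappa,1/3)$. For
$0\le m\le n$ and every initial state $y$,
\[
 |\E_yv(\delta,Z_m/n)-v(\delta+m/n,Z_0/n)|\le C_\delta n^{-\gamma}H_0^5 .
\]
\end{lemma}

\begin{proof}
Put $\chi=1+\gamma$. By \eqref{uw}, for $t\in[\delta,2]$, $x>0$ and $j\le3$, we
have $|\partial_x^jv|\le C_\delta x^{\chi-j}$ and
$|\partial_t^2v|\le C_\delta$. Hence $v_t(z)=\vartheta(z)v(t,z/n)$ satisfies
$\|v_t\|_\chi\le C_\delta n^{-\chi}$. The identity
$\cA v_t=n^{-1}\partial_tv_t$ holds outside $[1,2]$, and on $[1,2]$ both sides
are $O(n^{-\chi})$. Since $\chi\le4/3$, Lemma~\ref{Ltaylor} gives
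\[
 \E(v_t(Z_{j+1})\mid Y_j)=v_{t+1/n}(Z_j)+O(n^{-\chi}H_j^5).
\]
Take $t=\delta+(m-j-1)/n$ and sum over $j<m$, using $\E_yH_j^5\le CH_0^5$ from
\eqref{Hk}. Finally, $v_t(z)-v(t,z/n)=O(n^{-\chi})$ uniformly in $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
\leavevmode
\step{1}{Existence, uniqueness and moments}
By \eqref{drift} and Lemma~\ref{Lstat}(i), a stationary solution exists, and
every such solution has $\E S_0^s<\infty$ for $s<\kappa$. H\"older's inequality
and Lemma~\ref{LH} then give
\begin{equation}\label{SH}
 \E S_0^sH_0^a<\infty,\qquad s<\kappa,\ a\ge0 .
\end{equation}
Lemma~\ref{Lcouple} and bounded convergence show that all stationary solutions
have the same observation law. By \eqref{forget}, $M_t$ is the limit in
probability of the recursion started from the zero state at time $-n$, as
$n\to\infty$. The joint law is therefore unique. From now on, we work under
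this law.

We claim that
\begin{equation}\label{zero}
 \E\,\cD f=0\quad\text{if }\|f\|_\chi<\infty\text{ for some }
 \chi\in[1,\kappa+1).
\end{equation}
By stationarity, this holds for the bounded functions $f(z)(1-\vartheta(z/N))$,
whose norms are at most $C\|f\|_\chi$. Lemma~\ref{Ltaylor} and \eqref{SH}
permit dominated convergence as $N\to\infty$.

\step{2}{The tail limit}
As in the implicit renewal theory of \citet{goldie}, the tail constant is the
mean drift of a critical power. Since $\cA f_{\kappa+1}$ vanishes outside
$[1,2]$, \eqref{taylor} and \eqref{SH} show that
\begin{equation}\label{Cstar}
 C_*=\frac{\E\,\cD f_{\kappa+1}}{b\kappa(\kappa+1)}
\end{equation}
is well defined and finite. Let $h:\R\to[0,1]$ be smooth, with $h=0$ on
$(-\infty,x_0]$ and $h=1$ on $[x_1,\infty)$, where $0<x_0<x_1$. Put
$I=\kappa\int_0^\infty s^{-\kappa-1}h(s)\,ds$, and define $F$ by $F(0)=0$ and
\[
 F'(x)=\kappa(\kappa+1)x^\kappa\int_x^\infty s^{-\kappa-1}h(s)\,ds .
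\]
Then $F(x)=Ix^{\kappa+1}$ on $[0,x_0]$, $F$ is affine on $[x_1,\infty)$, and
$xF''-\kappa F'=-\kappa(\kappa+1)h$.

For real $y\ge2/x_0$, set $F_y(z)=\vartheta(z)y^{\kappa+1}F(z^+/y)$. We have
$\|F_y\|_1<\infty$, $\sup_y\|F_y\|_{\kappa+1}<\infty$, and
$F_y=If_{\kappa+1}$ on $(-\infty,x_0y]$. Moreover,
\[
 \cA F_y(z)=I\,\cA f_{\kappa+1}(z)-b\kappa(\kappa+1)y^\kappa h(z/y).
\]
Applying \eqref{zero} to $F_y$ with $\chi=1$ gives
\[
 b\kappa(\kappa+1)y^\kappa\E h(Z_0/y)
 =\E[\cD F_y-\cA F_y(Z_0)]+I\,\E\,\cA f_{\kappa+1}(Z_0).
\]
As $y\to\infty$, the expression in brackets converges pointwise to
$I[\cD f_{\kappa+1}-\cA f_{\kappa+1}(Z_0)]$. By \eqref{taylor}, it is dominated
by the integrable variable $CS_0^{\kappa-1/3}H_0^{\kappa+4}$. Hence
$y^\kappa\E h(Z_0/y)\to IC_*$. Approximating the indicator of $(1,\infty)$ from
above and below yields $y^\kappa\Pr(Z_0>y)\to C_*$.

\step{3}{Positivity of the constant}
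Put $\gamma'=\min(\kappa/2,1/8)$, $f=f_{\kappa+1}-f_{\kappa+1-\gamma'}\ge0$,
and $W_t=f(Z_t)-H_t^k$ with $k>k_0$. Then $\E W_0^-<\infty$. By \eqref{Hk} and
\eqref{power}, the drift of $W$ is at least $\delta S_0^{\kappa-\gamma'}-C$ for
some $\delta>0$. It is thus positive on $\{W_0>K\}$ for a large $K$. By
\eqref{zero} and the integrability of $H_0^k$, its mean is
$\E\,\cD f_{\kappa+1}$. Lemma~\ref{Lstat}(iii) gives $C_*>0$ once we know that
$\Pr(W_0>K)>0$.

Suppose instead that $W_0\le K$ almost surely. Then $Z_n\le CH_n^k$ almost
surely for every $n$. Condition on $Y_0$ and use \eqref{Z} and \eqref{Hk} to
obtain
\[
 Z_0-\kappa bn\le\E(Z_n\mid Y_0)\le C(\theta_1^nH_0^k+1),\qquad n\ge1 .
\]
Taking $n$ of order $1+\log H_0$ gives $Z_0\le C\log(2+|Y_0|)$ almost surely.
By stationarity, the same holds at time one. Given $Y_0$, however, $Z_1$ equals
$\alpha X_0/D$ plus a constant, and $|Y_1|$ is at most $X_0$ plus a constant.
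This is a contradiction, since $\alpha>0$ and $G_{M_0}$ has unbounded support.

By \eqref{near} and \eqref{SH}, $g(Y_0)$ has a finite moment of order
$5\kappa/4$. Thus
\begin{equation}\label{gtail}
 \Pr(g(Y_0)>y)=o(y^{-\kappa}).
\end{equation}
Both $X_{-1}$ and $M_{-1}$ lie within $g(Y_0)$ of $Z_0$, so part~(a) follows.

We record two consequences. Fix $\epsilon>0$ and $s\in[0,\kappa)$. If $\varphi$
is continuous on $[\epsilon,\infty)$ and $\varphi(x)=O(x^s)$, the tail of $Z_0$
gives
\begin{equation}\label{rv}
 n^\kappa\E[\varphi(Z_0/n);Z_0>\epsilon n]\to
 C_*\int_\epsilon^\infty\varphi(x)\,\kappa x^{-\kappa-1}dx .
\end{equation}
For $a\ge0$ and $a'>0$, \eqref{SH} with an exponent in
$(\max(s,\kappa-a'),\kappa)$ gives
\begin{equation}\label{negl}
 n^{-a'}\E[(Z_0/n)^sH_0^a;Z_0>\epsilon n]=o(n^{-\kappa}).
\end{equation}

\step{4}{Upper bound for $\beta$-mixing}
Put $\tv_n(y)=\|\mathsf K_n(y)-\mathsf K_n(0)\|_{\rm TV}$. Convexity and the
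triangle inequality give $\beta_X^{\rm mix}(n+1)\le2\E\tv_n(Y_0)$. Fix
$\chi\in(\max(1,\kappa),\kappa+1)$. By Lemma~\ref{Lcouple} and the tail of
$Z_0$,
\[
 \E[\tv_n(Y_0);Z_0\le\epsilon n]
 \le C\epsilon^{\chi-\kappa}n^{-\kappa}+o(n^{-\kappa}),
\]
where $C$ does not depend on $\epsilon$.

For larger initial levels, fix $t\in(0,1)$ and put $m=\lfloor tn\rfloor$. Apply
Lemma~\ref{Lcouple} at time $m$. Using \eqref{Hk}, and \eqref{drift} for the
chain started from zero, we get
\[
 \tv_n(y)\le\E_y[1\wedge C_t(Z_m^+/n)^\chi]+C_tn^{1-\chi}H_0^k .
\]
Given $\epsilon'>0$, choose $\delta$ so small that
$1\wedge C_tx^\chi\le u(\delta,x)+\epsilon'$ for all $x\ge0$. Since $u$
decreases in time, Lemma~\ref{Lscale} gives, for large $n$,
\[
 \tv_n(Y_0)\le u(t,Z_0/n)+\epsilon'+C_{t,\delta}(n^{-\gamma}+n^{1-\chi})H_0^k .
\]
By \eqref{intu}, \eqref{rv} and \eqref{negl},
\[
 \limsup_n n^\kappa\E\tv_n(Y_0)\le
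 C\epsilon^{\chi-\kappa}+\frac{C_*(bt)^{-\kappa}}{\Gamma(\kappa+1)}
 +C_*\epsilon'\epsilon^{-\kappa}.
\]
Let $\epsilon'\to0$, then $\epsilon\to0$ and $t\to1$. This gives
$\limsup_nn^\kappa\beta_X^{\rm mix}(n)\le2C_*b^{-\kappa}/\Gamma(\kappa+1)$.

\step{5}{Lower bound for $\alpha$-mixing}
Following \citet{luzhu}, we test mixing on two large observations. Let
$A_n=\{X_{-1}>\epsilon n/2\}$ and $A_n'=\{X_{n-1}>\epsilon'n/2\}$. Then
$\Pr(A_n)\Pr(A_n')=O(n^{-2\kappa})$. By \eqref{near} and \eqref{gtail},
\[
 \Pr(A_n\cap A_n')\ge\Pr(Z_0>\epsilon n,\,Z_n>\epsilon'n)-o(n^{-\kappa}).
\]
The indicator of $\{x>\epsilon'\}$ is at least
$u(\delta,x)-u(\delta,\epsilon')$. Lemma~\ref{Lscale}, \eqref{rv} and
\eqref{negl} therefore give
\[
 \liminf_nn^\kappa\alpha_X^{\rm mix}(n)\ge
 C_*\int_\epsilon^\infty\{u(1+\delta,x)-u(\delta,\epsilon')\}
 \,\kappa x^{-\kappa-1}dx .
\]
Let $\epsilon'\to0$ and then $\delta,\epsilon\to0$. By \eqref{intu}, the right
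side tends to $C_*b^{-\kappa}/\Gamma(\kappa+1)$. Together with Step~4 and
$2\alpha_X^{\rm mix}\le\beta_X^{\rm mix}$, this proves part~(b).
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

Initial levels below $\epsilon n$ are handled by Lemma~\ref{Lcouple}. Higher
levels give the main term, through the function $w$.

\begin{proof}[Proof of Theorem~\ref{T3}]
Put $\mu_n(y)=\E_yX_{n-1}$. The autocovariance at lag $n$ equals $\E\Pi_n$,
where
\[
 \Pi_n=(X_{-1}-\E X_0)\{\mu_n(Y_0)-\mu_n(0)\}.
\]
Fix $\chi\in(\kappa,\kappa+1)$. Truncate $X_{n-1}$ at $n$, and use
$X_{n-1}^\chi\le CV(Y_n)$. Lemma~\ref{Lcouple} and \eqref{drift} give
\[
 |\mu_n(y)-\mu_n(0)|\le n\tv_{n-1}(y)
 +n^{1-\chi}(\E_yX_{n-1}^\chi+\E_0X_{n-1}^\chi)\le Cn^{1-\chi}\{V(y)+n\}.
\]
Also $|X_{-1}-\E X_0|\le C(S_0+H_0)$ and
$H_0S_0^\chi\le S_0^{\chi+1}+H_0^{\chi+1}$. By \eqref{SH} and the tail of
$Z_0$,
\begin{equation}\label{low}
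 \E[|\Pi_n|;Z_0\le\epsilon n]
 \le C\epsilon^{\chi+1-\kappa}n^{2-\kappa}+O(n^{2-\chi}).
\end{equation}

Next fix $\delta\in(0,1)$ and put $x=Z_0^+/n$. By \eqref{near},
$|X_{t-1}-Z_t^+|\le\delta Z_t^++C_\delta H_t$. Since $w(0+,z)=z^+$ and
$|\partial_tw|\le\kappa b$, Lemma~\ref{Lscale} with $m=n$ yields, for every
initial state,
\[
 |\mu_n(Y_0)/n-w(1,x)|\le C\delta(1+x)+C_\delta n^{-1/3}H_0^5 .
\]
The right side also bounds $\mu_n(0)/n$ and $|(X_{-1}-\E X_0)/n-x|$. As
$0\le w(1,x)\le x$, it follows that
\[
 |n^{-2}\Pi_n-xw(1,x)|\le C\delta(1+x)^2+C_\delta n^{-1/3}(1+x)H_0^{10}.
\]
Since $\kappa>2$, we may apply \eqref{rv} and \eqref{negl}. Letting
$n\to\infty$ and then $\delta\to0$ gives
\[
 n^{\kappa-2}\E[\Pi_n;Z_0>\epsilon n]\to
 C_*\int_\epsilon^\infty xw(1,x)\,\kappa x^{-\kappa-1}dx .
\]
Combine this with \eqref{low}, let $\epsilon\to0$, and use \eqref{intw}.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}

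Without Assumption~\ref{A3}, the state could a priori be much larger than the
linear form in \eqref{root}, and its noise could then dominate that recursion.
Positivity of $M_t$ rules this out. The tool is a variant of Poincar\'e's
theorem on multiples with nonnegative coefficients; see \citet{ms}.

\begin{lemma}\label{Lmult}
Let $F$ be a real polynomial with $F(0)=1$ and no zero in $[0,x]$, where $x>0$.
There is a polynomial $Q$ with nonnegative coefficients such that
$Q(z)F(z)=1+\sum_{k\ge1}c_kz^k$ and $\sum_kc_k^-x^k\le1/2$.
\end{lemma}

\begin{proof}
Factor $F$ into terms $1-az$ with real $a<1/x$, and terms $(1-az)(1-\bar az)$
with nonreal $a$. A factor with $\operatorname{Re}a\le0$ has nonnegative
coefficients.

Multiply a quadratic factor with $\operatorname{Re}a>0$ by $(1+az)(1+\bar az)$,
which has nonnegative coefficients. This replaces $(a,z)$ by $(a^2,z^2)$. After
finitely many such steps the real part is nonpositive.

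Multiply a linear factor with $a>0$ by $\sum_{k<N}(az)^k$, to get $1-(az)^N$.
The full product is then $F_0(z)\prod_{a>0}(1-(az)^N)$, where $F_0$ has
nonnegative coefficients and does not depend on $N$. Hence
$\sum c_k^-x^k\le F_0(x)\{\prod_{a>0}(1+(ax)^N)-1\}$, which tends to zero as
$N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Suppose that a stationary solution exists.

\step{1}{A zero in $(0,1)$}
If $\phi>1$, such a zero exists because $\Phi(0)=1$ and $\Phi(1)<0$. Let
$1/\lambda$ be the smallest positive zero of $\Phi$, with $\lambda>1$. Put
$L_t=\ell_\lambda(Y_t)$. Assumption~\ref{A2} gives $a_\lambda>0$. Fix
$\lambda_1\in(\lambda^{2/3},\lambda)$, and apply Lemma~\ref{Lmult} to $\Phi$
with $x=\lambda_1^{-3/2}$. Since
$\Phi(B)M_t=\omega+R_t+\sum\alpha_iU_{t-i}$, there is $N\ge r$ such that
\begin{equation}\label{Mbound}
 M_t\le\sum_{k=1}^Nc_k^-M_{t-k}
 +C\Bigl(1+\sum_{k=0}^NR_{t-k}+\sum_{k=1}^N|U_{t-k}|\Bigr).
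\end{equation}

Choose $K$ so that, with positive probability, $M_j,R_j\le K$ for
$-N\le j\le0$ and $X_j\le K$ for $-N\le j<0$. This event lies in $\F_{-1}$.
Intersect it with
\[
 \{X_0\ge x_0\}\cap
 \{|U_t|\le(M_t+\lambda_1^tX_0)^{3/5}\text{ for all }t\ge1\}.
\]
By Chebyshev's inequality, the condition at time $t$ fails with conditional
probability at most $\sigma^2(\lambda_1^tx_0)^{-1/5}$. Since $G_{M_0}$ has
unbounded support, the intersection has positive probability for every large
$x_0$. On it, $L_1\ge a_\lambda X_0/2$. We claim that, for large $x_0$, it also
implies
\begin{equation}\label{ind}
 L_{t+1}\ge\lambda_1L_t+R_t,\qquad M_t\le L_{t+1}^{3/2},\qquad t\ge1 .
\end{equation}

Assume \eqref{ind} at times $1,\dots,t-1$. The constants below do not depend on
$t$ or $x_0$. We have $\lambda_1^tX_0\le CL_t$. For $-N\le j<t$, we also have
$M_j\le L_t^{3/2}$ and $|U_j|\le CL_t$. Hence
$M_t\le C(1+|Y_t|)\le CL_t^{3/2}$ and $|U_t|\le CL_t^{9/10}$. The first
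inequality in \eqref{ind} now follows from \eqref{root}.

Consequently, $R_j\le L_{t+1}$ for $-N\le j\le t$. Also
$M_{t-k}\le x^kL_{t+1}^{3/2}$ if $1\le k<t$, and $M_{t-k}\le K$ if
$t\le k\le N$. Thus \eqref{Mbound} gives
$M_t\le L_{t+1}^{3/2}/2+CL_{t+1}\le L_{t+1}^{3/2}$, which completes the
induction.

So $L_t\to\infty$ with positive probability. This is impossible for a
stationary sequence, and part~(a) is proved.

\step{2}{The level controls the state}
For parts (b) and (c), we may now assume that $1$ is a simple zero of $\Phi$
and that there is no zero in $(0,1)$. Then $\psi>0$ on $[0,1]$, so $D>0$ and
\eqref{Z} holds. We show that
\begin{equation}\label{Ybound}
 |Y_t|\le C(Z_t^++H_t'),\qquad Z_t^-\le CH_t',
\end{equation}
for a stationary, $\F_{t-1}$-measurable $H_t'\ge1$ with all moments finite. The
second inequality follows from the first, since $|Z_t|\le C|Y_t|$.

By the definition of $Z_t$,
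\[
 \psi(B)M_{t-1}=DZ_t-\sum_{k=1}^r\Bigl(\sum_{i\ge k}\alpha_i\Bigr)U_{t-k}.
\]
Apply Lemma~\ref{Lmult} to $\psi$ with $x=1$. Put $N=\deg Q+r+1$ and
$\bar U_t=1+\sum_{k=1}^N|U_{t-k}|$. Since $R_t>0$, \eqref{Z} gives
$Z_{t-k}\le Z_t+C\bar U_t$ for $0\le k\le N$. As $Q$ has nonnegative
coefficients, applying $Q(B)$ to the last display gives, for some $C_0>0$,
\[
 M_{t-1}\le\tfrac12\max_{2\le k\le N}M_{t-k}+C_0(Z_t^++\bar U_t).
\]
Let $e_t=(M_{t-1}-4C_0Z_t^+)^+$ and $\bar e_t=\max_{1\le k<N}e_{t-k}$. Then
\[
 \max_{2\le k\le N}M_{t-k}\le\bar e_t+4C_0Z_t^++C\bar U_t,\qquad
 M_{t-1}\le\tfrac12\bar e_t+3C_0Z_t^++C\bar U_t .
\]
With $\Xi_t=1+\sum_{k=1}^N\xi_{t-k}$, definition \eqref{xi} gives
$\bar U_t\le C\epsilon(\bar e_t+Z_t^++\bar U_t)+\Xi_t$, where $C$ does not
depend on $\epsilon$. For small $\epsilon$, it follows that
\[
 \bar U_t\le2C\epsilon(\bar e_t+Z_t^+)+2\Xi_t,\qquad
 e_t\le\tfrac34\bar e_t+C\Xi_t .
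\]
Take $\rho=(3/4)^{1/N}$. The sequence $W_t=\max_{0\le k<N}\rho^ke_{t-k}$
satisfies $W_t\le\rho W_{t-1}+C\Xi_t$. By Lemma~\ref{Lstat}(ii), all its
moments are finite. Since $|Y_t|\le\max_{1\le k\le N}M_{t-k}+\bar U_t$,
\eqref{Ybound} holds with $H_t'=\bar e_t+\Xi_t$.

\step{3}{The intercept is negative}
We use bounded test functions in the manner of \citet{kaplan}. For $n\ge1$, let
$h_n(z)=z$ for $z\le0$ and $h_n(z)=n(1-e^{-z/n})$ for $z>0$. By \eqref{Ybound},
$h_n(Z_0)$ is integrable. The function $h_n$ is concave, with $0<h_n'\le1$ and
$|h_n''(z)|\le\min(1/n,1/z)$ for $z>0$. Treating $z\le2$, $|s|\le z/2$ and
$|s|>z/2$ separately, we get
\[
 0\le h_n(z)+h_n'(z)s-h_n(z+s)\le Cs^2\min\{1/n,\,1/(1+z^+)\}.
\]
Put $\bar Z=Z_0+(\omega+R_0)/D$, so that $Z_1=\bar Z+\alpha U_0/D$. By
\eqref{Ybound}, $M_0\le C(1+\bar Z^+)H_0'$. Therefore
\[
 0\le h_n(\bar Z)-\E(h_n(Z_1)\mid\F_{-1})\le C\min(M_0/n,H_0').
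\]
Stationarity and dominated convergence give $\E[h_n(\bar Z)-h_n(Z_0)]\to0$. The
integrand is at least $-|\omega|/D$ and converges to $(\omega+R_0)/D$. By
Fatou's lemma,
\begin{equation}\label{ER}
 \E R_0\le-\omega .
\end{equation}
Since $R_0>0$, we must have $\omega<0$. This proves part~(b).

\step{4}{A zero inside the unit disc}
Suppose that $\Phi(1/\lambda)=0$ with $\theta=1/|\lambda|<1$. By
Assumption~\ref{A2}, $a_\lambda\ne0$. In view of \eqref{ER}, the variable
\[
 \Lambda_t=\sum_{k\ge0}\theta^k\E(R_{t+k}\mid\F_{t-1})
 =R_t+\theta\,\E(\Lambda_{t+1}\mid\F_{t-1})
\]
is integrable, and $\E(\Lambda_j\mid\F_{-1})\le\theta^{-j}\Lambda_0$. By
\eqref{Z} and \eqref{Ybound},
\[
 \E(|Y_n|\mid\F_{-1})\le CZ_0^+
 +C\,\E\Bigl(H_n'+\sum_{k=0}^{n-1}R_k\Bigm|\F_{-1}\Bigr).
\]
The last term has mean $O(n)$, so $\theta^n\E(|Y_n|\mid\F_{-1})\to0$ in
probability. Iterating \eqref{root} forward and conditioning on $\F_{-1}$ now
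gives $|\ell_\lambda(Y_0)|\le C+\Lambda_0$. By stationarity and \eqref{root}
again,
\[
 |U_j|\le C(1+\Lambda_j+\Lambda_{j+1}).
\]
H\"older's inequality bounds a second moment by the first and fourth moments.
With \eqref{mom}, it gives $\sqrt{M_j}\le C\{1+\E(|U_j|\mid\F_{j-1})\}$.
Moreover,
\[
 Z_0\le Z_r+C\sum_{j=0}^{r-1}(1+|U_j|)\le C\sum_{j=0}^{r-1}(1+M_j+|U_j|).
\]
Taking square roots and conditioning on $\F_{-1}$, we conclude that
$(Z_0^+)^{1/2}\le C(1+\Lambda_0)$.

Finally, let $W_t=DZ_t+\theta\Lambda_t$. Then $\E W_0^-<\infty$ and
$W_0\le C(1+\Lambda_0)^2$. The drift of $W$ equals
$\omega+(1-\theta)\Lambda_0$, so it is positive on $\{W_0>K\}$ for large $K$.
This event has positive probability. Indeed, $Z_1$ is unbounded above by
\eqref{Z}, because $\alpha>0$ and $G_{M_0}$ has unbounded support. By
Lemma~\ref{Lstat}(iii), the mean drift $\omega+\E R_0$ is positive. This
contradicts \eqref{ER} and proves part~(c).
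\end{proof}

\end{document}
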